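# Lower Bounds for Iterative Soft Thresholding with Non-Summable Thresholds at the ℓ₁ Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generating functional analysis (GFA) gives the mean squared error (MSE) of the iterative shrinkage-thresholding algorithm (IST) at each fixed stage, but it does not show how fast this error can be made to fall. We study that question for soft thresholding, noiseless Gaussian measurements and Bernoulli–Gaussian signals, with the compression rate exactly on the ℓ₁ phase transition. The large system limit is taken first, and the step size is any constant below the limit of $2/\|A\|^2$. We consider deterministic threshold sequences with a divergent sum, a condition needed to reconstruct signals of unknown scale. Among the nonincreasing ones, the optimal MSE at stage $t$ is asymptotic to $Ct^{-4/3}$, with an explicit constant $C$. Approximate message passing attains order $t^{-2}$. Without monotonicity, we prove that the MSE is not $O(t^{-\gamma})$ for any $\gamma>12/7$.

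## I. Introduction

This paper concerns the long time dynamics of iterative reconstruction in compressed sensing. A sparse vector $\boldsymbol x_0\in\mathbb R^N$ is to be recovered from
$$\boldsymbol y=A\boldsymbol x_0,$$
where $A$ is a known $M\times N$ Gaussian matrix. Minimization of the ℓ₁ norm succeeds when the *compression rate* $\delta=M/N$ exceeds a critical value [5].

Approximate message passing (AMP) reaches the same critical value [2]. Its Onsager term cancels the correlation with past messages, so that its MSE obeys a one-dimensional map, the state evolution [3]. IST [4] has no such term. Mimura [1] described its dynamics by GFA, and descriptions of this kind have since been proved [6]–[8]. The description at stage $t$ involves order $t^2$ parameters. Accordingly, [1] evaluates only the first few stages, does not optimize the threshold, and points to the need for a long time approximation.

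Most known results on the speed of thresholding concern the interior of the success region. Thresholds were tuned empirically in [9]. Decreasing thresholds give geometric convergence under restricted eigenvalue or coherence conditions [10], [11]. The closest result that we know is that of Oymak, Recht and Soltanolkotabi [12] for projected gradient descent. They prove a geometric rate that degenerates at the transition, together with a geometric lower bound. Celentano, Montanari and Wu [6] bound the error of every first order method from below by that of Bayes-optimal AMP. In our setting, this bound is also exponentially small in $t$.

We work on the transition itself and prove polynomial lower bounds for IST. They hold in the large system limit, for Bernoulli–Gaussian signals, a stable constant step, and soft thresholds with a divergent sum. For nonincreasing thresholds the bound is sharp, including its constant: $t$ stages of IST are worth only order $t^{2/3}$ stages of AMP. A second argument shows that non-monotone thresholds cannot restore the exponent of AMP. The first proof also supplies a long time approximation of GFA near the optimal trajectory, in the form of a one-dimensional map.

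Section II fixes the model and the algorithms. Section III states the results, Section IV compares them with AMP, and Section V is a summary. The main proofs are in the Appendix.

## II. Settings and Algorithms

Fix a *signal density* $0<\rho<1$. The entries of $\boldsymbol x_0$ are independent copies of a variable $X$ that is $0$ with probability $1-\rho$ and is $\mathcal N(0,1)$ otherwise. The entries of $A$ are independent $\mathcal N(0,1/M)$ variables, independent of $\boldsymbol x_0$. The soft threshold function is $\eta(u;\lambda)=\operatorname{sgn}(u)(|u|-\lambda)_+$.

**Definition 1.** A *schedule* is a deterministic sequence $\lambda_t\ge0$ that does not depend on $N$. IST with this schedule and step size $1/c$ is given by $\boldsymbol x^{(0)}=\boldsymbol 0$ and
$$\boldsymbol x^{(t+1)}=\eta\big(\boldsymbol x^{(t)}+c^{-1}A^\top(\boldsymbol y-A\boldsymbol x^{(t)});\lambda_t\big).$$
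Its MSE $\sigma_t^2$ is the limit in probability of $N^{-1}\|\boldsymbol x^{(t)}-\boldsymbol x_0\|^2$ as $N\to\infty$ with $M/N\to\delta$. The schedule is *non-summable* if $\sum_t\lambda_t=\infty$. □

Non-summability is the usual condition on a vanishing regularization parameter [13]. It is necessary if one schedule is to serve signals of every scale. Indeed, the component of $\boldsymbol x^{(t)}$ in $\ker A$ has norm at most $\sqrt N\sum_s\lambda_s$. If the signal is multiplied by $R$, it follows that $\sigma_t\ge R\sqrt{\rho(1-\delta)}-\sum_s\lambda_s$ for all $t$.

Let $Z\sim\mathcal N(0,1)$ be independent of $X$, and put
$$\mathcal M(\alpha)=\rho(1+\alpha^2)+2(1-\rho)\,\mathbb E(Z-\alpha)_+^2 .$$
This function is strictly convex, with $\mathcal M(0)=1$ and $\mathcal M'(0)<0$. It therefore has a unique minimizer $a>0$. The ℓ₁ transition lies at $\delta=\mathcal M(a)<1$ [2], [5]. **Throughout the paper we assume**
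$$\delta=\mathcal M(a),\qquad c>L/2,\qquad\text{where }\ \kappa=\delta^{-1/2},\quad L=(1+\kappa)^2. \tag{1}$$
Here $L$ is the limit of $\|A\|^2$.

**Definition 2.** AMP starts from $\boldsymbol x^{(0)}=\boldsymbol 0$ and $\boldsymbol z^{(0)}=\boldsymbol y$, and iterates
$$\boldsymbol x^{(t+1)}=\eta(\boldsymbol x^{(t)}+A^\top\boldsymbol z^{(t)};a\kappa\hat\sigma_t),\qquad 
\boldsymbol z^{(t+1)}=\boldsymbol y-A\boldsymbol x^{(t+1)}+\frac{\|\boldsymbol x^{(t+1)}\|_0}{M}\boldsymbol z^{(t)}.$$
Here $\hat\sigma_t^2$ is its own MSE in the large system limit. □

## III. Analysis

We start from the following known result, derived by GFA in [1] and proved within the general theory of [6]–[8]. For every schedule and every fixed $t$, we have $\sigma_t^2=\mathbb E(e^t)^2$, where $e^0=-X$ and
$$z^t=e^t-\frac1{c\delta}\sum_{s<t}G^{(t,s)}z^s,\qquad 
e^{t+1}=\eta\big(X+e^t-c^{-1}z^t+v^t;\lambda_t\big)-X. \tag{2}$$
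The process $(v^t)$ is centered Gaussian and independent of $X$. Its covariance is $\mathbb E[v^sv^t]=\mathbb E[z^sz^t]/(c^2\delta)$, and the response function is $G^{(t,s)}=\mathbb E[\partial e^t/\partial v^s]$.

We first absorb the retarded self-interaction in (2) into a fixed operator. Let $H$ be the $L^2$ space generated by $X$ and independent standard Gaussians $\xi_1,\xi_2,\dots$, with inner product $\langle\cdot,\cdot\rangle$. Choose an orthonormal basis $(b_j)$ of $H$ and define
$$Vb_j=\xi_{2j},\qquad \mathsf A=I-\kappa V^*.$$
Thus $V$ is an isometry of $H$ into a centered Gaussian space independent of $X$, and $\|\mathsf A\|^2\le L$. This device is a form of the splitting into a Gaussian part and a correction that is used in tensor programs [14].

**Proposition 1.** The process (2) is realized in $H$ by $e^0=-X$, $z^t=\mathsf Ae^t$ and
$$e^{t+1}=\eta\big(X+e^t-c^{-1}\mathsf A^*\mathsf Ae^t;\lambda_t\big)-X. \tag{3}$$
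In particular $\sigma_t=\|e^t\|$. The same holds for any other isometry of $H$ into a centered Gaussian space independent of $X$.

*Proof.* Put $v^t=(\kappa/c)Vz^t$. This process has the required covariance, and (3) becomes the second equation of (2). By induction, $e^t$ is a Lipschitz function of $X,v^0,\dots,v^{t-1}$. Gaussian integration by parts gives $V^*e^t=(\kappa/c)\sum_{s<t}G^{(t,s)}z^s$, which is the first equation of (2). □

Some versions of the known result assume smooth threshold functions. This causes no difficulty, since at a fixed stage both IST and (3) are continuous under uniform approximation of $\eta$.

Define the constants
$$k=\frac{4\rho\,a\,(1+a^2/3)}{\sqrt{2\pi}\,\delta^{3/2}},\qquad \nu=\frac{a\,k^{3/2}}{2\sqrt3\,c}.$$
Our main result is the following.

**Proposition 2.** Assume (1). Every nonincreasing, non-summable schedule satisfies
$$\liminf_{t\to\infty}\,(\nu t)^{4/3}\sigma_t^2\ge1 .$$
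The bound is attained. If $t_0$ is large enough, and $t_1$ is large enough given $t_0$, then the schedule
$$\lambda_t=\frac{2\kappa a}{k\max\{t_0,\;t-t_1\}} \tag{4}$$
satisfies $(\nu t)^{4/3}\sigma_t^2\to1$. □

The mechanism is as follows. Write $\mu_t=c\lambda_t/(\kappa a)$ for the normalized threshold. The error $e^t$ aligns with a single vector $h\in\ker\mathsf A$. Its length then follows the map
$$r_{t+1}=r_t-c^{-1}\Phi_{\mu_t}'(r_t),\qquad 
\Phi_\mu(r)=\frac{k\mu r^2}{4}+\frac{\mu^3}{2a^2r}, \tag{5}$$
in the sense made precise in Lemma 5. The first term of $\Phi_\mu$ shrinks the error at a speed proportional to the threshold. The second term enlarges it at a speed proportional to the cube of the threshold. The best compromise is $\mu^2=a^2kr^3/3$, which gives
$$\max_{\mu\ge0}\ \frac{3}{2c}\,r^{-5/2}\,\Phi'_\mu(r)=\nu. \tag{6}$$
Hence $r_t^{-3/2}$ can grow by at most about $\nu$ per stage.

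We prove this reduction only for nonincreasing schedules. General schedules need a different argument.

**Proposition 3.** Assume (1). Every non-summable schedule, monotone or not, satisfies
$$\limsup_{t\to\infty}\,t^{\gamma}\sigma_t^2=\infty\qquad\text{for every }\gamma>12/7.\quad\square$$

The proof compares two runs whose matrices are strongly correlated. Fast convergence would force the time-averaged residual to be almost a fixed point of a critical AMP map. Such a fixed point is very sensitive to the matrix, whereas the residual of IST is not.

Several tools come from earlier work. Inequality (11) below is an analogue in $H$ of Gordon's bound [15]. The vectors in Lemma 2 are built by Bolthausen's iteration [16]. The passage from energy estimates to (5) follows the idea of Γ-convergence of gradient flows [17]. Correlated copies of the disorder are standard in the study of chaos [18].

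## IV. Comparison with AMP

With the function $\mathcal M(\alpha,\tau)$ of Appendix A, the state evolution [3] reads
$$\hat\sigma_{t+1}^2=\kappa^2\mathcal M(a,\kappa\hat\sigma_t)\,\hat\sigma_t^2 .$$
By Lemma 1, $\hat\sigma_t$ decreases to zero and $\hat\sigma_{t+1}^{-1}-\hat\sigma_t^{-1}\to k/2$. Under (1) we therefore have the following picture.

| Algorithm | MSE as $t\to\infty$ |
|---|---|
| AMP | $\sim(kt/2)^{-2}$ |
| IST, best nonincreasing non-summable schedule | $\sim(\nu t)^{-4/3}$ |
| IST, any non-summable schedule | not $O(t^{-\gamma})$ for $\gamma>12/7$ |

Equating the first two rows shows that $t$ stages of IST are asymptotically worth
$$\Big(\frac{2a^2}{3c^2}\Big)^{1/3}t^{2/3}$$
stages of AMP. For example, $\rho=0.1$ gives $a\approx1.14$ and $\delta\approx0.329$. The value $c=4$ is then allowed, and this number is about $0.38\,t^{2/3}$.

The thresholds (4) are asymptotic to $2\kappa a/(kt)$ for every admissible $c$. The thresholds $a\kappa\hat\sigma_t$ of AMP have exactly the same asymptotic form, although the two errors decay with different exponents.

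## V. Summary

We studied IST on the ℓ₁ transition, for noiseless Gaussian measurements of a Bernoulli–Gaussian signal and a stable constant step. Among nonincreasing, non-summable schedules, the best MSE in the large system limit is asymptotic to $(\nu t)^{-4/3}$. No non-summable schedule reaches the exponent $2$ of AMP.

For non-monotone schedules we have only placed the best exponent between $4/3$ and $12/7$. Summable schedules tuned to a known signal scale, and steps with $c\le L/2$, are not covered.

## Appendix

The letter $C$ denotes positive constants that may depend on $\rho$, $c$ and, where it appears, the constant $K$.

### A. The critical direction

For $\tau>0$ put
$$p_{\alpha,\tau}(Z)=\eta(X/\tau+Z;\alpha)-X/\tau .$$
As $\tau\to0$ this converges in $L^2$ to $p_{\alpha,0}(Z)$, which equals $Z-\alpha\operatorname{sgn}X$ if $X\neq0$ and $\eta(Z;\alpha)$ if $X=0$. The derivative in $Z$ takes only the values $0$ and $1$. Define
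$$\mathcal M(\alpha,\tau)=\mathbb E\,p_{\alpha,\tau}(Z)^2,\qquad \mathcal B(\alpha,\tau)=\mathbb E\,p'_{\alpha,\tau}(Z).$$
Then $\mathcal M(\alpha,0)=\mathcal M(\alpha)$.

**Lemma 1.** $\mathcal M(\alpha,\tau)$ is strictly decreasing in $\tau$. As $u\to0$ and $s\downarrow0$,
$$1-\kappa^2\mathcal M(a+u,\kappa s)=ks-u^2+o(s+u^2),\qquad 
\kappa^2\mathcal B(a+u,s)=1-au+O(s+u^2). \tag{7}$$

*Proof.* At $\tau=0$ we have $\mathcal B=\rho+2(1-\rho)\mathbb P(Z>\alpha)$. Direct calculation gives $\mathcal M''=2\mathcal B$ and $\mathcal B=\mathcal M-\alpha\mathcal M'/2$. At $\alpha=a$, therefore, $\mathcal B=\delta$, $\mathcal M''=2\delta$ and $\mathcal B'=-a\delta$. Also $\mathcal B(\alpha,\tau)=\mathcal B(\alpha,0)+O(\tau)$, because the nonzero part of $X$ has a bounded density.

Let $R(x)=\mathbb E(\eta(x+Z;\alpha)-x)^2$. Then $R'(x)=2x\,\mathbb P(|x+Z|\le\alpha)$ and $R(\pm\infty)=1+\alpha^2$. Since $\mathcal M(\alpha,\tau)=\mathbb E R(X/\tau)$, monotonicity follows. If $\phi$ is the standard Gaussian density, then
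$$\mathcal M(\alpha)-\mathcal M(\alpha,\tau)=\rho\tau\int\phi(\tau x)\,\big(1+\alpha^2-R(x)\big)\,dx .$$
Finally, $\int(1+\alpha^2-R)\,dx=\int xR'\,dx=4\alpha(1+\alpha^2/3)$. Dominated convergence, locally uniformly in $\alpha$, gives (7). □

Let $Z,Z'$ be jointly Gaussian, standard and independent of $X$, and put $d=\|Z-Z'\|$. For $p=p_{\alpha,\tau}$, Gaussian interpolation gives
$$\|p(Z)-p(Z')\|^2=2\int_{1-d^2/2}^1\mathbb E[p'(Z)p'(Z_q)]\,dq, \tag{8}$$
where $Z_q$ is standard and has correlation $q$ with $Z$. The integrand is at most $\mathcal B(\alpha,\tau)$. For $p=p_{a,0}$ and $|q|<1$, it lies in $[\delta-C\sqrt{1-q},\ \delta)$. Consequently
$$\kappa\|p_{a,0}(Z)-p_{a,0}(Z')\|=\varphi(d),\qquad d-Cd^2\le\varphi(d)<d\quad(0<d\le2), \tag{9}$$
for a continuous increasing function $\varphi$.

On the unit sphere of $H$, define
$$\mathsf T_{\alpha,\tau}f=\frac{p_{\alpha,\tau}(Vf)}{\sqrt{\mathcal M(\alpha,\tau)}},\qquad \mathsf T=\mathsf T_{a,0}.$$

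**Lemma 2.**

(a) If $\mathcal B(\alpha,\tau)<\mathcal M(\alpha,\tau)$, then $\mathsf T_{\alpha,\tau}$ has a fixed point. For any $\alpha$ and $\tau$, a fixed point $f$ satisfies $\mathsf Af=(1-\kappa\mathcal B/\sqrt{\mathcal M})f$.

(b) $\mathsf T$ has a fixed point $h$, and $\mathsf Ah=0$. Every unit vector $f$ satisfies
$$\|f-h\|-\varphi(\|f-h\|)\le\|f-\mathsf Tf\|.$$

(c) Let $\Psi(e)=\mathbb E|X+e|-\mathbb E|X|$. Then $\Psi(bh)\le Cb^2$ for all $b\ge0$.

*Proof.* (a) By (8), the map is a strict contraction when $\mathcal B<\mathcal M$. Integration by parts gives $V^*p_{\alpha,\tau}(Vf)=\mathcal Bf$, and the formula follows.

(b) By (9), $\|\mathsf T^nf-\mathsf T^{n+j}f\|$ is at most the $n$-th iterate of $\varphi$ at $2$, which tends to zero. The sequence $\mathsf T^nf$ thus converges to a fixed point $h$. Here $\mathcal B=\mathcal M=\delta$, so $\mathsf Ah=0$. The last claim is the triangle inequality.

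(c) We have
$$\Psi(bh)\le b\,\mathbb E\big[h\operatorname{sgn}X+|h|\mathbf 1_{X=0}\big]+2b\,\mathbb E\big[|h|\mathbf 1_{0<|X|\le b|h|}\big].$$
The first expectation equals $-\kappa\mathcal M'(a)/2=0$. The second is at most $Cb$, since $|h|\le\kappa(|Vh|+a)$ and $Vh$ is independent of $X$. □

### B. The energy

The recursion (3) is a proximal gradient step of size $1/c$ for the convex functional $F_{\mu_t}$, where
$$F_\mu(e)=\tfrac12\|\mathsf Ae\|^2+\kappa a\mu\,\Psi(e)+\tfrac12\mu^2 .$$
By Lemma 2 and the convexity of $\Psi$, for $w\in H$, $0\le\theta\le1$ and $b\ge0$ we have
$$F_{\theta\mu}\big(\theta w+(1-\theta)bh\big)\le\theta^2F_\mu(w)+C\theta(1-\theta)\mu b^2. \tag{10}$$

We next bound $F_\mu$ from below. Let $\sigma=\|e\|>0$, $\hat e=e/\sigma$ and $Z=V\hat e$. Fix $\alpha,\tau>0$ and put $m=a\mu/\alpha$. Since $\langle\hat e,\mathsf Ae\rangle=\sigma-\kappa\langle Z,e\rangle$,
$$F_\mu(e)=\tfrac12(\mu^2-m^2)+\tfrac12\|\mathsf Ae-m\hat e\|^2+m\sigma+m\kappa\big[\alpha\Psi(e)-\langle Z,e\rangle\big].$$

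With $Z$ held fixed, the functional $w\mapsto\alpha\Psi(w)-\langle Z,w\rangle+\|w\|^2/(2\tau)$ is $1/\tau$-strongly convex. Its minimizer is $\tau p_{\alpha,\tau}(Z)$. Its minimum tends to $0$ as $\tau\to0$, and has derivative $-\mathcal M(\alpha,\tau)/2$ in $\tau$. Hence
$$F_\mu(e)\ge\tfrac12(\mu^2-m^2)+mQ+\frac{m\kappa}{2\tau}\|e-\tau p_{\alpha,\tau}(Z)\|^2+\tfrac12\|\mathsf Ae-m\hat e\|^2, \tag{11}$$
where
$$Q=\sigma-\frac{\kappa\sigma^2}{2\tau}-\frac\kappa2\int_0^\tau\mathcal M(\alpha,s)\,ds .$$
Equality holds in (11) if $e=\tau p_{\alpha,\tau}(Z)$. For the choice $\tau=\kappa\sigma$,
$$Q=\tfrac12\int_0^\sigma\big(1-\kappa^2\mathcal M(\alpha,\kappa s)\big)\,ds. \tag{12}$$
Let $\omega(\sigma)$ be the value of (12) at $\alpha=a$. By Lemma 1, $\omega$ is positive and increasing on $(0,\infty)$, and $\omega(\sigma)\sim k\sigma^2/4$ as $\sigma\to0$.

**Lemma 3.** Write $\sigma=\|e\|$. Then $F_\mu(e)\ge\mu\,\omega(\sigma)\ge0$. Moreover, for each $\zeta>0$ there is $b>0$ such that:

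(a) if $0<\sigma\le b$ and $\|\hat e-h\|\ge\zeta$, then $F_\mu(e)\ge b\mu\sigma$;

(b) if $\mu\ge\zeta\sigma$, then $F_\mu(e)\ge b\mu^2$.

*Proof.* The case $e=0$ is immediate. Otherwise take $\alpha=a$ and $\tau=\kappa\sigma$ in (11):
$$F_\mu(e)\ge\mu\,\omega(\sigma)+\tfrac12\mu\sigma\,\|\hat e-\kappa p_{a,\kappa\sigma}(Z)\|^2 .$$
As $\sigma\to0$, the last norm differs from $\|\hat e-\mathsf T\hat e\|$ by $o(1)$, uniformly in $\hat e$. Lemma 2(b) now gives (a).

For (b), take $\alpha=a+u$ and $\tau=\kappa\sigma$, and use $\mathcal M(\alpha,s)\le\mathcal M(\alpha)$. For small $u>0$ this gives $F_\mu(e)\ge\mu^2(u/C-Cu^2/\zeta)$. It remains to fix $u$ small enough. □

From now on we use two scales. The parameter $r$ is the size of the error, and $r\sqrt g$ is the size of the threshold. In Lemmas 4 and 5, $K\ge1$ is fixed, $0<r\le Kg$, and $g\to0$. All error terms are uniform over the stated ranges.

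**Lemma 4.** Suppose that $\varrho/r$ and $\mu/(r\sqrt g)$ lie in $[1/K,K]$.

(a) If $\|e\|\le Kr$, then
$$F_\mu(e)\ge\Phi_\mu(\varrho)+\Phi'_\mu(\varrho)\big(\langle h,e\rangle-\varrho\big)-o(r^2g^{3/2}).$$

(b) There is $w=w(\mu,\varrho)\in H$ with $\|w-\varrho h\|=o(r)$ and $F_\mu(w)=\Phi_\mu(\varrho)+o(r^2g^{3/2})$.

*Proof.* Put $u=\mu/(a\varrho)$, which has order $\sqrt g$, and take $\alpha=a+u$. By (7) and (12), for $\tau=\kappa\sigma$ and $\sigma\le Kr$ the first two terms of (11) add up to
$$\frac{\mu^2u}{a}-\frac{\mu\sigma u^2}{2}+\frac{k\mu\sigma^2}{4}
=\Phi_\mu(\varrho)+\Phi'_\mu(\varrho)(\sigma-\varrho)+\frac{k\mu}{4}(\sigma-\varrho)^2, \tag{13}$$
with an error $o(r^2g^{3/2})$.

(a) The right side of the claim is $O(r^2g^{3/2})$. We may therefore assume that $F_\mu(e)=O(r^2g^{3/2})=o(\mu r)$, which also excludes $e=0$. Lemma 3(a) then gives $\|e-\sigma h\|=o(r)$. Since $\Phi_\mu'(\varrho)=O(rg^{3/2})$, we may replace $\sigma$ by $\langle h,e\rangle$ in the linear term of (13).

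(b) Choose $\tau$ with $\tau^2\mathcal M(\alpha,\tau)=\varrho^2$. As $\mathcal M$ is bounded away from zero, $\tau=O(r)$. By (7),
$$\kappa^2\mathcal M=1+O(g),\qquad\kappa^2\mathcal B=1-au+O(g),\qquad\tau=\kappa\varrho\,(1+O(g)).$$
Thus $\mathcal B<\mathcal M$ for small $g$. Let $f$ be the fixed point from Lemma 2(a), and put $w=\varrho f=\tau p_{\alpha,\tau}(Vf)$.

For this $w$, (11) is an equality and its third term vanishes. Its last term is $O(r^2g^2)$, because $\mathsf Aw=(\mu+O(rg))f$ and $m=\mu+O(rg)$. Between $\tau$ and $\kappa\varrho$ we have $\partial Q/\partial\tau=O(g)$. Replacing $\tau$ by $\kappa\varrho$ therefore changes $mQ$ by $O(\mu rg^2)$. Now (13) with $\sigma=\varrho$ gives the value of $F_\mu(w)$, and Lemma 3(a) gives $\|w-\varrho h\|=o(r)$. □

### C. Reduction to one dimension

In this part the schedule is nonincreasing. The standard proximal gradient inequality [19] states that, for every $w\in H$,
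$$\tfrac c2\|e^{t+1}-w\|^2-\tfrac c2\|e^t-w\|^2\le F_{\mu_t}(w)-F_{\mu_t}(e^{t+1})+\tfrac{L-c}2\|e^{t+1}-e^t\|^2. \tag{14}$$
We first control the last term. Taking $w=e^t$ gives
$$(2c-L)\|e^{t+1}-e^t\|^2\le2F_{\mu_t}(e^t)-2F_{\mu_t}(e^{t+1}).$$

For fixed $e$, the function $\mu\mapsto\sqrt{2F_\mu(e)}+\mu$ is nondecreasing. To see this, put $b=\kappa a\Psi(e)$, so that $2F_\mu(e)=(\mu+b)^2+\|\mathsf Ae\|^2-b^2$. The claim is clear if $b\ge0$. If $b<0$, then $F_{-b}(e)\ge0$ gives $\|\mathsf Ae\|^2\ge b^2$, so the square root is $1$-Lipschitz in $\mu$.

It follows that $W_t=\sqrt{2F_{\mu_t}(e^t)}+\mu_t$ satisfies $(2c-L)\|e^{t+1}-e^t\|^2\le W_t^2-W_{t+1}^2$. Writing $\Delta_t=\frac L2\|e^{t+1}-e^t\|^2$, we obtain
$$\sum_{s\ge t}\Delta_s\le C\big(\|\mathsf Ae^t\|^2+\mu_t\|e^t\|+\mu_t^2\big). \tag{15}$$
For any sequence $(w_t)$, with $D_t=\|e^t-w_t\|$, inequality (14) also yields
$$\tfrac c2\big(D_{t+1}^2-D_t^2\big)\le F_{\mu_t}(w_t)-F_{\mu_t}(e^{t+1})+\Delta_t+c\,\langle e^{t+1}-w_{t+1},\,w_t-w_{t+1}\rangle. \tag{16}$$

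**Lemma 5.** Run (3) from any $e^0$ with $\|e^0\|\le Kr$. Let the schedule be nonincreasing, with $\mu_0\le Kr\sqrt g$ and $\Lambda_n:=\sum_{t<n}\mu_t\le Kr/g$.

(a) We have
$$\|e^n-rh\|^2+\sum_{t<n}F_{\mu_t}(e^{t+1})\le C\|e^0-rh\|^2+Crg\Lambda_n+o(r^2).$$

(b) Suppose also that $\|e^0-rh\|=o(r)$ and $n\le Kg^{-3/2}$. Then $\|e^n-r_nh\|=o(r)$, where $r_t$ solves (5) with $r_0=r$.

*Proof.* (a) Put $\bar\mu=Kr\sqrt g$ and
$$w_t=rh+\frac{\mu_t}{\bar\mu}\big(w(\bar\mu,r)-rh\big).$$
By (10) and Lemma 4(b), $F_{\mu_t}(w_t)\le C\mu_trg$. Since the schedule is monotone, the sequence $w_t-rh$ has both norm and total variation $o(r)$. By (15) and $\mathsf Ah=0$, we have $\sum_t\Delta_t\le C\|e^0-rh\|^2+o(r^2)$.

Sum (16) and use $F\ge0$. This gives $\max_{t\le n}D_t^2\le O(r^2)+o(r)\max_{t\le n}D_t$, so $D_t=O(r)$. The inner products in (16) then add up to $o(r^2)$, and (a) follows.

(b) From $r_{t+1}\ge r_t(1-k\mu_t/2c)$ and $\Lambda_n\le K^2$ we get $r_t\ge r/C$. Then $r_{t+1}-r_t\le Crg^{3/2}$, so $r_t\le Cr$ and $|r_{t+1}-r_t|\le C\mu_tg$. Part (a) gives $\|e^t\|\le Cr$.

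Fix $0<\epsilon<1$. The constants $C$ below do not depend on $\epsilon$. Consider first the initial stretch of times on which $\mu_t\ge\epsilon r\sqrt g$. Split it into intervals on which $\mu_t$ and $r_t$ each vary by a factor of at most $1+\epsilon$. The number of intervals can be bounded in terms of $\epsilon$ and $K$. On each interval put
$$\bar\mu=(1+\epsilon)\max\mu_t,\qquad\varrho=\min r_t,\qquad 
w_t=r_th+\frac{\mu_t}{\bar\mu}\big(w(\bar\mu,\varrho)-\varrho h\big).$$
This vector has the form required in (10), with $1-\theta\le2\epsilon$ and $\varrho\le b\le3\varrho$. Therefore
$$F_{\mu_t}(w_t)\le\Phi_{\mu_t}(r_t)+(C\epsilon+o(1))\,r^2g^{3/2}.$$
Again $w_t-r_th$ has norm and total variation $o(r)$. By (5), the last term of (16) thus equals
$$\Phi'_{\mu_t}(r_t)\big(\langle h,e^{t+1}\rangle-r_t\big),$$
up to errors whose absolute values sum to $o(r^2)$. We now apply Lemma 4(a) at radius $r_t$ and sum (16). This gives $\|e^t-r_th\|^2\le(C\epsilon+o(1))r^2$ up to the end of the initial stretch.

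The remaining values of $\mu_t$ sum to at most $K\epsilon r/g$. Over those times $r_t$ moves by at most $C\epsilon r$. Part (a), restarted at the end of the initial stretch, then gives $\|e^n-r_nh\|^2\le(C\epsilon+o(1))r^2$. Since $\epsilon$ was arbitrary, (b) follows. □

### D. Proof of Proposition 2

Fix a nonincreasing, non-summable schedule. The *mass* of a set of stages is the sum of $\mu_t$ over that set.

*Step 1: the error tends to zero.* By (15), $\|e^{t+1}-e^t\|\to0$. Suppose that $\lambda_t\downarrow\lambda>0$. If $e^t\to0$ along a subsequence, then $e^{t+1}\to\eta(X;\lambda)-X\ne0$ along it, which is impossible. So $\liminf\sigma_t>0$ in this case, and the bound is trivial.

Assume from now on that $\mu_t\to0$. Taking $w=0$ in (14) and using Lemma 3 gives
$$\tfrac c2(\sigma_{t+1}^2-\sigma_t^2)\le\mu_t\big(\mu_t/2-\omega(\sigma_{t+1})\big)+\Delta_t .$$
Fix $b>0$. For large $t$, the first term on the right is at most $-\mu_t\omega(b)/2$ whenever $\sigma_{t+1}\ge b$. Non-summability then forces $\sigma_t<b$ infinitely often. Since $\sum\Delta_t<\infty$, it follows that $\limsup\sigma_t\le b$. Hence $\sigma_t\to0$.

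*Step 2: the error aligns with $h$.* Given $\zeta_1,\zeta_2>0$, call a stage $t$ *good* if
$$\|e^t-\sigma_th\|\le\zeta_1\sigma_t\qquad\text{and}\qquad\mu_t\le\zeta_2\sigma_t .$$
We claim that there are arbitrarily late good stages. Suppose not, and put $R_t=\sigma_t+\mu_t$. Apply Lemma 3(b) when $\mu_t\ge\zeta_2\sigma_{t+1}$, and Lemma 3(a) otherwise. This gives $b>0$ such that
$$F_{\mu_t}(e^{t+1})\ge b\,\mu_tR_{t+1}\qquad\text{for all large }t.$$
Fix a small $g$. From a late stage $t$, apply Lemma 5(a) with $K=1$ and $r=R_t/\sqrt g$, over an interval of mass between $r/(2g)$ and $r/g$. At some stage $s>t$ reached within this mass,
$$R_s\le Crg/b=C\sqrt g\,R_t/b\le R_t/2,$$
provided $g$ was chosen small enough. Thus $R_t$ is halved within a mass of $g^{-3/2}R_t$. Repeating this makes the total mass finite, a contradiction.

*Step 3: from one good stage to the next.* Fix $0<\epsilon<0.1$. For a good stage $t$, put
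$$r=\sigma_t,\qquad g=r+\frac{\mu_t^2}{r^2},\qquad\chi_t=\frac{\mu_t^2}{a^2k\sigma_t^3}.$$
The parameters are chosen in the following order: first $\epsilon_0$ below, then $\zeta_1$ small, then $\zeta_2$ small, and finally $t$ large. By Step 1, this makes $g$ as small as we need.

By Lemma 5(a), there is $\epsilon_0\in(0,1/3)$, depending on $\epsilon$, such that
$$|\sigma_s/\sigma_t-1|\le\epsilon \tag{17}$$
as long as the mass of $[t,s)$ is at most $3\epsilon_0r/g$. Consider the stages $s$ for which the mass of $[t,s]$ lies between $\epsilon_0r/g$ and $3\epsilon_0r/g$. Together they have mass at least $\epsilon_0r/g$. By Lemma 5(a), one of them satisfies $F_{\mu_s}(e^{s+1})=O(\mu_srg)$. Put $t'=s+1$. Since $g$ is small in terms of $\zeta_1$, Lemma 3(a) gives $\|e^{t'}-\sigma_{t'}h\|\le\zeta_1\sigma_{t'}$.

There are three cases.

1. If $\chi_t\le10$, then $\chi_{t'}\le10/0.9^3<14$. Hence $\mu_{t'}/\sigma_{t'}\le C\sqrt{\sigma_{t'}}\le\zeta_2$.
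2. If $\chi_t>10$ and $\mu_{t'}\le\mu_t/2$, then (17) shows that both $\chi$ and $\mu/\sigma$ decrease by a fixed factor.
3. If $\chi_t>10$ and $\mu_{t'}>\mu_t/2$, then $\mu_s$ has order $r\sqrt g$ throughout $[t,t']$, and $t'-t$ has order $g^{-3/2}$. Lemma 5(b) applies, with (5) started from $r_t=r$. Together with (17), it gives $\mu_s^2>\frac32a^2kr_s^3$, and so $-\Phi'_{\mu_s}(r_s)\ge\mu_s^3/(6a^2r_s^2)$. Thus $\sigma$ grows by a fixed factor, and again both $\chi$ and $\mu/\sigma$ decrease by a fixed factor.

In every case $t'$ is good. We obtain an infinite chain of good stages, and $\chi\le14$ at all but finitely many of them.

*Step 4: the speed limit.* Let $t<t'$ be consecutive stages of the chain, with $\chi_t\le14$. Then $g$ has order $r$. We claim that
$$\sigma_{t'}^{-3/2}-\sigma_t^{-3/2}\le(1+\epsilon)\,\nu\,(t'-t). \tag{18}$$
If $\nu(t'-t)\ge r^{-3/2}$, this follows from (17). Otherwise Lemma 5(b) applies and gives $\sigma_{t'}^{-3/2}=r_{t'}^{-3/2}+o(r^{-3/2})$. By (6), each step of (5) increases $r_s^{-3/2}$ by at most $\nu+o(1)$. Since $t'-t\ge\epsilon_0g^{-3/2}$, the error terms are absorbed in (18).

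Summing (18) along the chain, and using (17) between its stages, we get
$$\sigma_s^{-3/2}\le(1-\epsilon)^{-3/2}(1+\epsilon)\,\nu s+O(1).$$
Letting $\epsilon\to0$ proves the lower bound.

*Step 5: attainment.* For the schedule (4), put $s=t-t_1$. Then $\mu_t=2c/(k\max\{t_0,s\})$. During the constant phase, define $r$ by $\mu^2=a^2kr^3$ and take $g=r$. This $r$ minimizes $\Phi_\mu$, and it tends to zero as $t_0\to\infty$.

For constant $\mu$, the sequence $F_\mu(e^t)$ is nonincreasing. By (14) and (15), its limit is at most $F_\mu(w(\mu,r))$. If $t_1$ is large, then at $s=t_0$ we therefore have
$$F_\mu(e^t)\le\Phi_\mu(r)+o(r^{7/2}).$$
Lemma 3 gives $\sigma_t=O(r)$ and $\|e^t-\sigma_th\|=o(r)$. Lemma 4(a) at $\varrho=(1\pm\epsilon)r$ gives $|\langle h,e^t\rangle-r|\le\epsilon r$ for each fixed $\epsilon$ and small $r$. Hence $\|e^t-rh\|=o(r)$.

For $s\ge t_0$, the recursion (5) is the Euler scheme of the equation
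$$\frac{d}{ds}r^3=-\frac{3r^3}{s}+\frac1{\nu^2s^3}.$$
In terms of $P=\nu^2s^2r^3$, this equation reads $dP/ds=(1-P)/s$. Put $P_s=\nu^2s^2\sigma_t^3$ for the actual iteration, so that $P_{t_0}=1/3+o(1)$.

Suppose that at time $s$ we have $P_s\in[1/4,2]$ and that $\|e^t/\sigma_t-h\|$ is small. Apply Lemma 5 with $r=g=\sigma_t$. Part (b) gives
$$P_{s'}-1=\frac{s}{s'}\,(P_s-1)+o(1)\qquad\text{uniformly for }s\le s'\le3s.$$
Part (a) gives a time $s'\in[2s,3s]$ at which the energy is $O(r^{7/2})$. By Lemma 3(a), the distance from the normalized error to $h$ at that time is bounded by a function of $r$ that tends to zero.

For large $t_0$ the argument can thus be repeated indefinitely. Each repetition at least halves $|P-1|$, up to an error that tends to zero. Hence $P_s\to1$, which is the claim. □

### E. Proof of Proposition 3

If the claim fails, there is $\beta\in(6/7,1)$ such that $\sigma_t\le t^{-\beta}$ for all large $t$. By non-summability, there are infinitely many $j$ such that, with $J=2^j$,
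$$\Lambda:=\sum_{J\le t<2J}\mu_t\ge j^{-2}.$$
Take such a $j$ large and put $\sigma=J^{-\beta}$. All sums below run over $J\le t<2J$.

*Step 1: the averaged residual is almost a fixed point of $\mathsf T$.* The recursion (3) can be written as
$$c\,(e^{t+1}-e^t)=-\mathsf A^*z^t-\kappa a\mu_ts^t,\qquad s^t\in\partial|\cdot|\,(X+e^{t+1}). \tag{19}$$
Put $Y=\sum z^t$ and $\bar s=\Lambda^{-1}\sum\mu_ts^t$. Summing (19) gives $\|\mathsf A^*Y+\kappa a\Lambda\bar s\|\le C\sigma$.

Let $\mathcal S$ be the convex set of all $s\in H$ with $|s|\le1$ and $s=\operatorname{sgn}X$ on $\{X\ne0\}$. Let $s^\circ\in\mathcal S$ agree with $\bar s$ on $\{X=0\}$. We have $s^t=\operatorname{sgn}X$ wherever $|X|>|e^{t+1}|$. Moreover,
$$\mathbb P(0<|X|\le|e^{t+1}|)\le\mathbb P(0<|X|\le\sigma^{2/3})+\mathbb P(|e^{t+1}|>\sigma^{2/3})\le C\sigma^{2/3}.$$
Hence $\mathbb E|\bar s-s^\circ|\le C\sigma^{2/3}$ and $\|\bar s-s^\circ\|\le C\sigma^{1/3}$. In particular $\|\bar s\|$ has order one.

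The spectrum of $\mathsf A\mathsf A^*$ lies in $[(\kappa-1)^2,L]$, so $\|Y\|$ has order $\Lambda$. Put
$$f=Y/\|Y\|,\qquad Z=Vf,\qquad\alpha=a\Lambda/\|Y\|.$$
Then $\alpha$ has order one, and $\|Z-\alpha\bar s-f/\kappa\|\le Cj^2\sigma$. Splitting according to whether $|Z|\le j$ gives $\mathbb E[(1+|Z|)\,|\bar s-s^\circ|]\le Cj\sigma^{2/3}$. Therefore
$$\|Z-\alpha s^\circ\|^2\le\delta+Cj^2\sigma^{2/3}.$$

On the other hand, the projection of $Z$ onto $\alpha\mathcal S$ is $Z-p_{\alpha,0}(Z)$. This gives
$$\|Z-\alpha s^\circ\|^2\ge\mathcal M(\alpha)+\|Z-\alpha s^\circ-p_{\alpha,0}(Z)\|^2 .$$
Since $\mathcal M''\ge2\rho$, we also have $\mathcal M(\alpha)\ge\delta+\rho(\alpha-a)^2$. Both $|\alpha-a|$ and the last norm are thus at most $Cj\sigma^{1/3}$. As $|p_{\alpha,0}-p_{a,0}|\le|\alpha-a|$, we conclude that
$$\|f-\kappa p_{a,0}(Vf)\|\le Cj\sigma^{1/3}. \tag{20}$$

*Step 2: the averaged residual is insensitive to the matrix.* For $0<q<1$, define a second isometry by
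$$V'b_i=q\,\xi_{2i}+\sqrt{1-q^2}\;\xi_{2i-1}.$$
Put $\zeta=\|V-V'\|=\sqrt{2(1-q)}$. Primes will denote the run of (3) with $V'$ in place of $V$. By Proposition 1 it has the same law as the first run. In particular $\|Y'\|=\|Y\|$, and (20) holds for $f'$ and $V'$.

The variable $e^t$ is a function of $X$ and the range of $V$, and the range of $V'-qV$ is independent of these. Hence $V'^*e^t=qV^*e^t$. Omitting the index $t$, we obtain
$$\mathsf A'e=qz+(1-q)e,\qquad\text{and by symmetry}\qquad\mathsf Ae'=qz'+(1-q)e'.$$
The difference of gradients $B=\mathsf A^*z-\mathsf A'^*z'$ therefore satisfies
$$\langle B,e-e'\rangle=\|z-z'\|^2+(1-q)\big(2\langle z,z'\rangle-\langle z,e'\rangle-\langle z',e\rangle\big)\ge\|z-z'\|^2-C\zeta^2\sigma\|z\|.$$
Also $\|B\|\le\sqrt L\,\|z-z'\|+\kappa\zeta\|z\|$. Since $\eta$ is $1$-Lipschitz and $c>L/2$,
$$\|e^{t+1}-e'^{\,t+1}\|^2\le\|e^t-e'^{\,t}\|^2-C^{-1}\|z^t-z'^{\,t}\|^2+C\zeta^2\sigma\|z^t\|. \tag{21}$$

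Apply $\mathsf A$ to (19). Because $\|I-c^{-1}\mathsf A\mathsf A^*\|<1$, we get $\sum\|z^t\|\le C(\sigma+\Lambda)\le C\Lambda$. Summing (21) then gives
$$\sum\|z^t-z'^{\,t}\|^2\le C(\sigma^2+\zeta^2\sigma\Lambda).$$
Put $d=\|f-f'\|$ and $\ell=1/(j^2J\sigma)$. By the Cauchy–Schwarz inequality,
$$d^2\le\frac{CJ(\sigma^2+\zeta^2\sigma\Lambda)}{\Lambda^2}\le C\Big(\frac1{J\ell^2}+\frac{\zeta^2}{\ell}\Big). \tag{22}$$
The constants here do not depend on $q$.

*Step 3: the two estimates conflict.* Since $3/4<\beta<1$, we have $\ell\to0$ and $J\ell^4\to\infty$. Fix a small $\epsilon>0$ and choose $q$ so that $\zeta^2=\epsilon^2\ell^3$. For large $j$, (22) gives $d\le C\epsilon\ell$.

Let $D=\|Vf-V'f'\|$. Then
$$D^2=2-2q\langle f,f'\rangle=d^2+\zeta^2(1-d^2/2).$$
Hence $D\le C\epsilon\ell$ and
$$D-d\ge\frac{\zeta^2}{4D}\ge\frac{\epsilon\ell^2}{C}.$$
But (9) and (20) give $D-CD^2\le\varphi(D)\le d+Cj\sigma^{1/3}$. Combining these bounds,
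$$\epsilon\ell^2/C\le C\epsilon^2\ell^2+Cj\sigma^{1/3}.$$
For a sufficiently small fixed $\epsilon$, this says that $\ell^2=O(j\sigma^{1/3})$. Equivalently, $J^{7\beta/3-2}=O(j^5)$ for infinitely many $j$, which contradicts $\beta>6/7$. □

## References

[1] K. Mimura, "Generating functional analysis of iterative algorithms for compressed sensing," arXiv:1106.0086, 2011.

[2] D. L. Donoho, A. Maleki and A. Montanari, "Message passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci.*, vol. 106, 2009.

[3] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] I. Daubechies, M. Defrise and C. De Mol, "An iterative thresholding algorithm for linear inverse problems with a sparsity constraint," *Comm. Pure Appl. Math.*, vol. 57, 2004.

[5] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

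[6] M. Celentano, A. Montanari and Y. Wu, "The estimation error of general first order methods," arXiv:2002.12903, 2020.

[7] C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala and L. Zdeborová, "Rigorous dynamical mean-field theory for stochastic gradient descent methods," *SIAM J. Math. Data Sci.*, vol. 6, 2024.

[8] Q. Han, "Entrywise dynamics and universality of general first order methods," arXiv:2406.19061, 2024.

[9] A. Maleki and D. L. Donoho, "Optimally tuned iterative reconstruction algorithms for compressed sensing," arXiv:0909.0777, 2009.

[10] L. Xiao and T. Zhang, "A proximal-gradient homotopy method for the sparse least-squares problem," arXiv:1203.3002, 2012.

[11] Y. Jiao, B. Jin and X. Lu, "Iterative soft/hard thresholding with homotopy continuation for sparse recovery," arXiv:1704.03121, 2017.

[12] S. Oymak, B. Recht and M. Soltanolkotabi, "Sharp time–data tradeoffs for linear inverse problems," arXiv:1507.04793, 2015.

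[13] A. Cabot, "Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization," *SIAM J. Optim.*, vol. 15, 2005.

[14] G. Yang, "Tensor programs III: neural matrix laws," arXiv:2009.10685, 2020.

[15] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Springer, 1988.

[16] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Comm. Math. Phys.*, vol. 325, 2014.

[17] E. Sandier and S. Serfaty, "Gamma-convergence of gradient flows with applications to Ginzburg–Landau," *Comm. Pure Appl. Math.*, vol. 57, 2004.

[18] S. Chatterjee, *Superconcentration and Related Topics*, Springer, 2014.

[19] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.
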